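# Quantum gradient descent and Newton's method by averaging over copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the unit sphere is a nonlinear map, so a quantum computer that stores the iterate in amplitudes needs several copies of it to take a step. Rebentrost, Schuld, Wossnig, Petruccione and Lloyd gave such an algorithm for sparse homogeneous polynomials, with cost polylogarithmic in the dimension and exponential in the number of steps. We give a short proof of their theorem with better bounds. The update operator is averaged over groups of copies and applied once, and Pythagoras' theorem bounds the error. We need no product formula, density matrix exponentiation, phase estimation or central limit argument. For $T$ steps at accuracy $\delta$, the number of copies scales as $\delta^{-2}$ instead of $\delta^{-4T}$. The same argument, together with Euler's identity, covers Newton's method.

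## 1. Introduction

Many optimization problems are solved by repeatedly improving a guess with first or second derivatives. A quantum computer can hold an $N$-dimensional guess in $\log N$ qubits, but the update then depends on the very state it must act on.

Rebentrost et al. [1] resolve this for polynomials in several stages. They simulate the coefficient matrix, apply a product formula, and consume copies of the guess by density matrix exponentiation [2] to simulate the gradient operator. Phase estimation then undoes the exponential. Imperfect copies are treated by a central limit argument.

Later work has shortened this route.

- Li et al. [3] avoid phase estimation when a decomposition of the coefficients into unitary factors is given. Nghiem [4] assumes a list of monomials and a state-preparation circuit. Both change the input model.
- The simplest treatment we know in the original model is that of Nghiem and Wei [5]. They exponentiate the density matrix, take a matrix logarithm to block-encode it, and sandwich the coefficient matrix between such encodings. Their output amplitude carries a factor $(\pi/4)^{2p-1}/(ps)$, where $2p$ is the degree and $s$ the sparsity.

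In this work the exponential is never formed, so it need not be undone. One step is a single linear combination of operators, applied to a collection of copies. Its success probability can be read off from its smallest eigenvalue. Multiple steps follow by reusing the same copies.

Several ingredients have earlier sources. Averaging an interaction over copies is the mean-field idea, which Lloyd et al. [6] applied to nonlinear differential equations. Ji, Liu and Song [7] reuse a bank of copies to simulate reflections. The sandwich in Eq. (4) is adapted from [5]. Coherent iteration with amplification appears in the work of Deiml and Peterseim [8], and the amplification used here is Grover's [9]. Our contribution is to combine these ideas so that one elementary estimate, Lemma 1, replaces the simulation machinery.

## 2. Problem statement

### 2.1. Sparse, even homogeneous polynomials

As in [1], let
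$$f(x)=\tfrac12\langle x^{\otimes p}|A|x^{\otimes p}\rangle,\qquad x\in\mathbb R^N.$$
Here $A$ is $s$-sparse, is a sum of tensor products of real symmetric matrices, and satisfies $\|A\|\le\Lambda_A$ with $\Lambda_A\ge1$.

For an operator $X$ on $\mathcal H\otimes\mathcal K$ and a unit vector $u\in\mathcal K$, write $X_u=(I\otimes\langle u|)X(I\otimes|u\rangle)$. Let $Q_j$ swap registers $1$ and $j$. The product rule gives
$$\nabla f(x)=D(x)x,\qquad D(x)=M_u,\qquad M=\sum_{j=1}^pQ_jAQ_j,\qquad u=x^{\otimes(p-1)}.\tag{1}$$
Thus $\|D\|\le\|M\|\le\Lambda:=p\Lambda_A$. This is the bound $\Lambda_D$ derived in [1], which uses $\Lambda_D=\Theta(p\Lambda_A)$. The Appendix covers other values of the implied constant.

### 2.2. Spherical constraints

For a step size $0<\eta\le1/(2\Lambda)$, put
$$y(x)=x-\eta D(x)x .$$
Then $\|y(x)\|\ge1/2$ for unit $x$. The iteration is $x_{t+1}=y(x_t)/\|y(x_t)\|$, where $\eta=\eta_t$ may vary.

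A state $\rho$ is *$\epsilon$-accurate* for a unit vector $x$ if $1-\langle x|\rho|x\rangle\le\epsilon^2$. This implies trace distance at most $\epsilon$. For pure states, it says that the sine of the angle to $x$ is at most $\epsilon$. The i.i.d. error vectors of norm at most $\epsilon$ assumed in [1] give independent copies of such a state.

The main theorem of [1] (its Results 4–6) has two parts.

- From $\epsilon$-accurate copies, one step can be made to accuracy $O(\epsilon+\eta\epsilon')$, with success probability at least $1/16$.
- From exact copies, $T$ steps can be made to accuracy $\delta$, provided $T\max_t\eta_t=O(1)$.

The costs are listed below with their Newton counterparts, for which $\Lambda_H=\Theta(p\Lambda)$. Constant factors per step, and logarithmic factors in gate counts, are omitted. Throughout, $0<\epsilon',\delta\le1$.

| Task | Copies | Queries | Gates$/\log N$ |
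|---|---|---|---|
| One gradient step | $p^5\Lambda^2/\epsilon'^4$ | $p^4\Lambda^3s/\epsilon'^4$ | $p^5\Lambda^3s/\epsilon'^4$ |
| $T$ gradient steps | $(p^5\Lambda^2/\delta^4)^T$ | | $(p^5\Lambda^3s/\delta^4)^T$ |
| One Newton step | $p^9\Lambda_H^2/\epsilon'^4$ | $p^8\Lambda_H^3s/\epsilon'^4$ | $p^{10}\Lambda_H^3s/\epsilon'^4$ |
| $T$ Newton steps | $(p^9\Lambda_H^2/\delta^4)^T$ | | $(p^{10}\Lambda_H^3s/\delta^4)^T$ |

Results 1–3 below imply every entry.

## 3. Quantum gradient descent algorithm

### 3.1. Data input model

We receive copies of the state, together with oracles for the positions and values of the nonzero entries of $A$. No inverse of the state preparation is needed.

The *block* of a circuit $U$ is $B=\langle0|U|0\rangle$, taken over its ancillas. Running $U$ on $\psi$ and finding the ancillas in $|0\rangle$ leaves $B\psi$, with probability $\|B\psi\|^2$. Adjoints and products of blocks are blocks, using separate ancillas for the factors. So are linear combinations whose coefficients have absolute sum at most one [10, 11].

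For gradient descent we quote one fact. It concerns only the fixed matrix $A$, and takes the place of the sparse simulation theorem quoted in [1].

**Fact 1** (sparse matrices; [12], and [11, Lemma 48, Corollaries 18 and 66]). *For $0<\zeta<1/2$ there is a Hermitian $\tilde A$ with $\|\tilde A\|\le\Lambda_A$ and $\|\tilde A-A\|\le\zeta\Lambda_A$, such that $\tilde A/(2\Lambda_A)$ is the block of a circuit with $O(s\log(1/\zeta))$ queries and $\tilde O(sp\log N)$ gates.*

A tilde on an operator means that $A$ is replaced by $\tilde A$. Define
$$G=\tfrac12(I-\eta M).$$
Then $\tilde G$ is a block, since it combines $I$ and the blocks $Q_j\tilde AQ_j/(2\Lambda_A)$ with total weight $\frac12+\eta\Lambda\le1$. These blocks differ only by swaps, so one controlled call to Fact 1 suffices.

Below, $m$ is a power of two and $\zeta=m^{-1/2}$.

### 3.2. Computing the gradient

**Lemma 1** (averaging). *Let $X$ act on $\mathcal H\otimes\mathcal K$ and let $u\in\mathcal K$ be a unit vector. Put $Jv=v\otimes u^{\otimes m}$ and $\operatorname{av}(X)=\frac1m\sum_{l=1}^mX^{(l)}$, where $X^{(l)}$ acts on $\mathcal H$ and the $l$-th copy of $\mathcal K$. Then*
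$$\|\operatorname{av}(X)J-JX_u\|\le\|X\|/\sqrt m .$$

*Proof.* For unit $v$, write $X(v\otimes u)=X_uv\otimes u+w$, with $w\in\mathcal H\otimes u^\perp$ and $\|w\|\le\|X\|$. Then $X^{(l)}Jv=JX_uv+w_l$, where $w_l$ is orthogonal to $u$ in slot $l$ and equals $u$ in the other slots. The $w_l$ are therefore pairwise orthogonal, and their average has norm $\|w\|/\sqrt m$. ∎

If $X$ is a block, so is $\operatorname{av}(X)$. Prepare a uniform superposition over $l$, swap slot $l$ into place, run the circuit for $X$ once, and undo the swap and the preparation. This adds $\tilde O(m\log\dim\mathcal K)$ gates. We call the auxiliary copies the *reservoir*.

### 3.3. Single gradient descent step

**Result 1.** *Given independent copies of a state that is $\epsilon$-accurate for $x$, one can prepare a state that is $(7\epsilon+\eta\epsilon')$-accurate for $y(x)/\|y(x)\|$. Success is heralded and has probability at least $1/16$. The cost is $O(p\Lambda^2/\epsilon'^2)$ copies, $O(s\log(2\Lambda/\epsilon'))$ queries and $\tilde O\big((s+\Lambda^2/\epsilon'^2)\,p\log N\big)$ gates.*

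*Proof.* Choose the least $m\ge16\Lambda^2/\epsilon'^2$. Take one working copy and a reservoir of $m$ groups of $p-1$ copies. Apply $\operatorname{av}(\tilde G)$ and discard the reservoir. The costs are as stated.

Since $\tilde G\succeq I/4$, also $\operatorname{av}(\tilde G)\succeq I/4$. The success probability is thus at least $1/16$ on every input.

If the copies are in a pure state $z$, Lemma 1 applied to $M$ gives
$$\|2\operatorname{av}(\tilde G)Jz-Jy(z)\|\le\eta\Lambda(m^{-1/2}+\zeta)\le\eta\epsilon'/2 .\tag{2}$$
As $\|y(z)\|\ge1/2$, the sine of the angle between the output and $Jy(z)$ is at most $\eta\epsilon'$. This proves the result for exact copies.

For imperfect copies, let $z$ purify one copy, and let $A$ act trivially on the purifying spaces. Then (2) still holds. For some unit $\xi$, the angle between $z$ and $x\otimes\xi$ has sine at most $\epsilon$, and $y(x\otimes\xi)=y(x)\otimes\xi$. The map $y$ increases such sines by a factor of at most $7$ (Lemma 2 in the Appendix). Sines obey the triangle inequality, and discarding registers cannot reduce fidelity. ∎

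### 3.4. Multiple steps

Repeating a single-step bound would compound the constant in front of $\epsilon$. Instead, all steps share one reservoir and we measure only at the end.

**Result 2.** *Let $T\ge1$ and $\eta_t\le1/(2\Lambda)$. From $(Cp^3)^T/\delta^2$ copies of $x_0$, one can prepare a $\delta$-accurate state for $x_T$ with heralded success probability at least $1/3$. This takes $\tilde O\big((Cp^4)^Ts\,\delta^{-2}\log N\big)$ gates and queries. Here $C$ is an absolute constant.*

*Proof.* Let $J$ append a reservoir of copies of $x_0$. Say that $\hat B$ *imitates $B$ within $e$* if
$$\|\hat BJ-JB\|\le e\qquad\text{and}\qquad\|\hat B^\dagger J-JB^\dagger\|\le e .$$
For contractions that share the reservoir, these errors add under multiplication, because
$$\hat B\hat B'J-JBB'=\hat B(\hat B'J-JB')+(\hat BJ-JB)B'.$$
For a constant $K=K(p)$ fixed below, we construct blocks $\hat B_t$ that imitate, within $e_t=K^t\zeta$, operators
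$$B_t=c_t|x_t\rangle\langle x_0|,\qquad 1-\tfrac1{4p}\le|c_t|^2\le1.\tag{3}$$

*Start.* By Lemma 1, $\hat B_0=\operatorname{av}(\mathrm{SWAP})$ imitates $B_0=|x_0\rangle\langle x_0|$ within $\zeta$.

*Update.* By (1),
$$\big(I\otimes (B_t^\dagger)^{\otimes(p-1)}\big)\,G\,B_t^{\otimes p}=\tfrac12c_t|c_t|^{2p-2}\,|y(x_t)\rangle\langle x_0|\otimes B_0^{\otimes(p-1)}.\tag{4}$$
Form this product from $\tilde G$ and $2p-1$ uses of $\hat B_t$ or its adjoint. Fill the last $p-1$ registers with $x_0$, and count them from now on as part of the reservoir. The resulting block imitates an operator $B=c|x_{t+1}\rangle\langle x_0|$ within $(2p-1)e_t+\zeta\le2pe_t$, and
$$q:=|c|^2\ge\tfrac1{16}\big(1-\tfrac1{4p}\big)^{2p-1}\ge\tfrac1{32}.$$

*Amplify* [9]. Let $R$ multiply the ancilla state $|0\rangle$ by $\omega=e^{i\pi/3}$. If $U$ has block $X$, expanding $R=I+(\omega-1)|0\rangle\langle0|$ shows that $URU^\dagger RU$ has block
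$$i\sqrt3\,X-\omega XX^\dagger X .$$
This map multiplies the imitation error by at most $\sqrt3+3<5$. It multiplies $B$ by the scalar $i\sqrt3-\omega q$. Hence it preserves the direction $x_{t+1}$ exactly and sends
$$q\mapsto q(3-3q+q^2)=1-(1-q)^3.$$
Apply it $r$ times, where $r$ is least with $3^r\ge32\ln(4p)$. This restores (3), with $K=2p\cdot5^r=O(p\log^2(2p))$.

*Finish.* Choose the least $m\ge16K^{2T}/\delta^2$. Then $\hat B_TJx_0$ is within $\delta/4$ of $c_TJx_T$, and $|c_T|\ge\sqrt3/2$. This gives the accuracy and the success probability.

We use $m+(p-1)T+1$ copies. Each step multiplies the circuit size by $O(K)$, since the cost of $R$ is linear in the number of ancillas. The total size is therefore $(O(K))^T\,\tilde O((m+sp)\log N)$. Finally, $K^2=O(p^3)$ and $K^3=O(p^4)$. ∎

## 4. Quantum Newton's method

Differentiating (1) gives the Hessian $H(x)=(M_H)_u$, where
$$M_H=M+\nu\sum_{j\ne k}Q_jAQ_k$$
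and $\nu=2$. The formula in [1] has $\nu=1$, and we allow both values. Put $h=1+\nu(p-1)$ and $\Lambda_H=h\Lambda$, so that $\tilde M_H/(2\Lambda_H)$ is a block.

Each $Q_k$ fixes $x^{\otimes p}$, which gives Euler's identity $Hx=h\nabla f(x)$. If $\Pi$ projects onto the eigenspaces on which $H$ is inverted, the Newton update is therefore
$$x-\eta H^{-1}\nabla f(x)=(I-\gamma\Pi)x,\qquad\gamma=\eta/h.\tag{5}$$
With the ordinary inverse, the normalized iterate never moves, so returning the input performs any number of steps. Reference [1] notes this for quadratic forms, but it holds in every degree.

It remains to treat a truncated inverse. We use the hypotheses of [1]:

- Retained eigenvalues have modulus at least $\mu$, where $1/\mu=O(1)$.
- Discarded eigenvalues are negligible. A bound by a sufficiently small constant times $\mu$ is enough for us.
- The step size satisfies $\eta\le\min(1,\mu)/(2\Lambda)$.

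Put $\kappa=\Lambda_H/\mu$, which we may assume is at least $1$. Then $\gamma\le1/(2p)$ and $\gamma\kappa=\eta\Lambda/\mu\le1/2$. The noise in [1, Result 8 and Appendix B] is symmetric about zero. Its first-order terms thus cancel in the average state $\rho$, leaving $\|\rho-|x\rangle\langle x|\|_1=O(\epsilon^2)$.

**Result 3.** *Under these hypotheses:*

1. *One Newton step can be made to accuracy $O(\epsilon+\eta\epsilon')$, with success probability at least $1/4$. It takes $O(p\Lambda^2/\epsilon'^2)$ copies, and $O(\Lambda_H\log(2\Lambda/\epsilon'))$ times the query and gate bounds of Result 1.*
2. *If $\sum_t\eta_t=O(1)$, then $T$ steps can be made to accuracy $\delta$, with constant success probability. This takes $(Cp^2)^T/\delta^2$ exact copies and $\tilde O\big((Cp^3\Lambda_H^2\log(2/\delta))^Ts\,\delta^{-2}\log N\big)$ gates and queries.*

The proof uses a standard eigenvalue filter.

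**Fact 2** ([11, Lemma 29 and Corollary 18], with the polynomial squared). *Let $\hat H$ be Hermitian and let $\hat H/(2\Lambda_H)$ be a block. Then $O(\kappa\log(1/\zeta))$ calls give a block $g(\hat H)$, where $0\le g\le1$, $g(\lambda)\ge1-\zeta$ for $|\lambda|\le\mu/2$, and $g(\lambda)\le\zeta$ for $|\lambda|\ge3\mu/4$.*

*Proof of Result 3.* Suppose that $\hat H$ imitates $H$ within $e$. Let $E$ and $F$ be spectral projectors of $\hat H$ and $H$, such that all eigenvalue moduli for one exceed those for the other by at least $\mu/4$. As in Davis and Kahan [13], the operator $Y=EJF$ satisfies
$$\tfrac\mu4\|Y\|\le\|\hat HY-YH\|\le e.$$
Now write
$$g(\hat H)J-J(I-\Pi)=g(\hat H)J\Pi-(I-g(\hat H))J(I-\Pi).$$
Split the spectrum of $\hat H$ at modulus $3\mu/4$ in the first term and at $\mu/2$ in the second. Each term then has norm at most $\zeta+4e/\mu$. Hence
$$W=(1-\gamma)I+\gamma g(\hat H)\quad\text{imitates}\quad I-\gamma\Pi\quad\text{within}\quad\gamma(2\zeta+8e/\mu).\tag{6}$$
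Also, $W$ is a block and $W\succeq I/2$.

*One step.* Purify the copies and choose $m$ as in Result 1. Apply $W$ with $\hat H=\operatorname{av}(\tilde M_H)$. A group of $p-1$ copies differs from an exact group by $O(p\epsilon^2)$ in trace norm, so Lemma 1 gives $e=O(\Lambda_H(\zeta+p\epsilon^2))$. The imitation error of $W$ is thus $O(\eta\epsilon'+p\epsilon^2)$.

That error is also at most $2\gamma\le1/p$, since $W$ and $I-\gamma\Pi$ are both within $\gamma$ of the identity. As $\min(p\epsilon^2,1/p)\le\epsilon$, it is $O(\eta\epsilon'+\epsilon)$. The working copy contributes another $O(\epsilon)$, and $\|(I-\gamma\Pi)x\|\ge1/2$. This proves part 1.

*Multiple steps.* Start as in Result 2, and set $B_{t+1}=(I-\gamma_t\Pi_t)B_t$. Then $B_t=c_t|x_t\rangle\langle x_0|$ with $c_t\ge\prod_i(1-\gamma_i)=\Omega(1)$. No amplification is needed, because
$$c_t^{2p-2}\ge\beta:=\exp\Big(-4\sum_i\eta_i\Big)=\Omega(1).$$
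Let $S$ apply $\hat B_t$ to each of $p-1$ new reservoir registers. As in (4), $\hat H=S^\dagger\tilde M_HS$ imitates $c_t^{2p-2}H(x_t)$ within $2p\Lambda_He_t$, where $e_t\ge\zeta$ bounds the error of $\hat B_t$. Use (6) with $\beta\mu$ in place of $\mu$, and put $\hat B_{t+1}=W\hat B_t$. We may take
$$e_{t+1}=(1+O(p\gamma_t\kappa))\,e_t .$$
The total growth factor $L$ satisfies $L\le(O(p))^T$ because $\gamma_t\kappa\le1/2$. It also satisfies $\log L=O(\kappa)$ because $p\sum_t\gamma_t=O(1)$.

Take $m=\Theta(L^2/\delta^2)$. Then $\log(1/\zeta)=O(\kappa+\log(1/\delta))$, so each step multiplies the circuit size by $O(p\kappa^2\log(2/\delta))$. This proves part 2. ∎

The conditional version [1, Result 7] assumes that controlled $e^{-iH\tau}$ is available. In that case use $\hat H=\Lambda_H\sin(H/\Lambda_H)$, a combination of two such unitaries, and replace $\mu$ by $\mu/2$. This matrix has the same $\Pi$, so (6) applies to any $\epsilon$-accurate input.

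## 5. Discussion and conclusion

The dependence of the update on the unknown state costs one orthogonality estimate. Applied to $M$, it gives a gradient step. Applied to a swap, it gives a reusable projector onto the initial state, from which every later iterate is built. The exponential dependence on $T$ remains, but in the number of copies it no longer involves the accuracy.

Equation (5) shows that, for homogeneous polynomials, Newton's update moves the state only because part of the Hessian is discarded. A useful second-order method therefore needs a different update, or the inhomogeneous terms whose treatment is sketched in [1].

## Appendix. Erroneous samples

**Lemma 2.** *Let $A$ be Hermitian on $\mathcal H^{\otimes p}$, with $\eta p\|A\|\le1/2$. On unit vectors, the map $z\mapsto y(z)$ increases angles between rays, and their sines, by a factor of at most $7$.*

*Proof.* Move $z$ along a geodesic, with $\|\dot z\|=1$ and $\dot z\perp z$. For a fixed unit vector $v$, put $Z=z^{\otimes p}$ and $V=\sum_jQ_j(v\otimes z^{\otimes(p-1)})$. Then
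$$\langle v|y\rangle=\langle v|z\rangle-\eta\langle V|A|Z\rangle .$$
As in Lemma 1, product vectors are orthogonal if their factors in $z^\perp$ occupy different sets of slots and their other factors equal $z$. So $\|\dot Z\|=\sqrt p$, and at any given instant:

- if $v=z$, then $V=pZ$ and $\dot V=(p-1)\dot Z$;
- if $v\perp z$, then $\|V\|=\sqrt p$ and $\|\dot V\|\le2\binom p2^{1/2}\le2p$.

With $P$ the projector onto $z^\perp$, it follows that
$$\langle z|y\rangle\ge\tfrac12,\qquad|\langle z|\dot y\rangle|\le\sqrt p,\qquad\|Py\|\le\tfrac1{2\sqrt p},\qquad\|P\dot y\|\le\tfrac52 .$$
For $a=\langle z|\dot y\rangle/\langle z|y\rangle$, the vector $\dot y-ay=P\dot y-aPy$ has norm at most $7/2$. The ray of $y$ thus moves with speed at most $\|\dot y-ay\|/\|y\|\le7$. The claim for sines follows by concavity on $[0,\pi/2]$. ∎

*Other constants in $\Lambda_D$.* Suppose only that $\eta\Lambda=O(1)$ and that $\eta\|D\|\le1/2$ at the exact iterates. Divide by $1+2\eta\Lambda$ instead of $2$ in the definition of $G$. Result 2 then changes only in its constants.

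The same is true of Result 1 when $\epsilon\sqrt p$ is below a small constant. Indeed, $\langle z|y\rangle$ varies at rate $O(\sqrt p)$ and so stays above $1/4$, and $O(1)$ repetitions restore the probability $1/16$. For larger $\epsilon$, return the input, since the step turns $x$ by only $O(p^{-1/2})$.
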